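# Linkage and Differential Privacy of Anonymized Rating Releases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users randomize their ratings, and the provider publishes the randomized rows without names. We prove that, for every mechanism and every dataset, an attacker who knows all the raw data can do little more than link rows to users and count large groups. If one simple linkage attack succeeds on a fraction $o(1/\log^3 m)$ of the $m$ users, then almost every user is indistinguishable, in the sense of differential privacy, from almost every other member of her group. For Zheng's two rating mechanisms, this gives a sharp threshold between privacy and re-identification. We also remove the factor $m$ that multiplies $\delta_0$ in the shuffling bound for an $(\epsilon_0,\delta_0)$-private mechanism.

## 1 Introduction

A recommender system learns from the ratings of its users, and its owner often wants to share them with outside analysts. Netflix did so in 2006, after removing the names. Narayanan and Shmatikov [2] then recognized some users by comparing the published rows with public reviews. This is called a *linkage attack*.

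Zheng [1] proposed that every user randomize each of her $n$ ratings, the missing ones included, and remarked that the provider could then publish its data again. The guarantee proved there is $n\epsilon_1$-differential privacy (DP), where $\epsilon_1$ is the parameter spent on one item. With thousands of items this says very little, and it makes no use of the removal of names. So what does a release reveal when it is both randomized and anonymized?

A provider can run a linkage attack on its own data and see whether it fails. But the failure of one attack is normally no proof of privacy. An attacker who knows the other users' ratings might solve a global matching problem, subtract their expected contribution, or compute any other function of the release.

We prove that here the failure of linkage does imply privacy, apart from what can be learned by counting large groups. The results are as follows.

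- If no user can noticeably move any *additive score* of the released rows, then no attack at all can notice her (Theorem 1). In that situation additive scores are optimal attacks up to a universal constant (Theorem 2). Neither result depends on the size of the output space.
- For every mechanism and dataset, a small linkage rate implies privacy within large groups, and conversely (Theorem 3). This is the main result.
- For elementwise mechanisms on sparse ratings, the transition is sharp (Theorem 4). For randomized response with $d$ stars and about $k$ randomly placed ratings per user, it occurs at
$$k\,\epsilon_1\frac{e^{\epsilon_1}-1}{e^{\epsilon_1}+d}=\ln m .$$
- On the worst dataset, the same holds with $2k$ in place of $k$. This follows from a new shuffling bound for approximate DP (Theorem 5).

Theorems 1–4 concern the dataset at hand, as in per-instance DP [16]. Theorem 5 concerns ordinary DP. We have not optimized the numerical constants.

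### Related work

Privacy amplification by shuffling was developed in [3, 4, 5]. The closest general theorem is that of Feldman, McMillan and Talwar [6]. Shuffling $m$ reports that are $(\epsilon_0,\delta_0)$-private gives $\epsilon=O(\sqrt{e^{\epsilon_0}\ln(1/\delta)/m})$, with additive term $\delta+O(m\delta_0)$. Theorem 5 replaces $m\delta_0$ by $\delta_0$. Their theorem also allows adaptively chosen mechanisms, and ours does not. Takagi and Liew [7] go beyond pure DP by an asymptotic analysis for a fixed mechanism. All these bounds hold for the worst dataset, so by Theorem 5(b) none of them can reach the threshold of Theorem 4. From [5, 6] we borrow the device of keeping one mixture component of each report.

For a given dataset, the release is a Poisson multinomial vector. Shvets [8] finds its limiting privacy curve for a fixed channel with full support and a fixed composition of the dataset. There, and in the central limit theorems of [9, 10], the variance of additive statistics is already the relevant quantity. But the errors in those central limit theorems grow polynomially with the number of possible reports, which is $(d+1)^n$ for ratings. Han and Niles-Weed [11] give dimension-free comparisons between a shuffled sample and an i.i.d. one.

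In database matching, it is known that linkage becomes possible when the information in one row exceeds $\ln m$ [12, 13]. Theorem 4(b) is an instance of that argument. The new part is Theorem 4(a), which says that below this threshold every membership test fails as well. Finally, [14, 15] derive DP from notions of hiding in a crowd, but they require the users to be secretly subsampled. We use no subsampling.

## 2 Mechanisms

### 2.1 Anonymized release

There are $m\ge3$ users, with records $X^1,\dots,X^m$. A mechanism $\mathcal M$ turns them independently into reports $Y_1,\dots,Y_m$ in a standard Borel space $\mathfrak S$. We write $P_i$ for the law of $Y_i$, and $P(f)$ for $\int f\,dP$. All functions below are measurable.

**Definition 1.** Two laws $S,S'$ are *$(\epsilon,\delta)$-close* if $S(A)\le e^\epsilon S'(A)+\delta$ and $S'(A)\le e^\epsilon S(A)+\delta$ for every event $A$. A mechanism is *$(\epsilon_0,\delta_0)$-private* if the laws of the reports of any two records are $(\epsilon_0,\delta_0)$-close. We put $\mathrm{TV}(S,S')=\sup_A|S(A)-S'(A)|$.

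**Definition 2.** The *anonymized release* is the multiset of the reports. We write $S_{-i}$ for its law when user $i$ is left out. For a set $G$ of users, $S_G[R]$ is the law of the multiset formed by their reports and one more independent report of law $R$.

To distinguish $S_{-i}$ from $S_{-i'}$ is to decide which of two users took part, while knowing every record. Adding independent reports is post-processing, so it preserves closeness. In particular, if $S_{-i}$ and $S_{-i'}$ are close, the full release hardly changes when $X^i$ is replaced by $X^{i'}$.

### 2.2 Elementwise mechanisms

Now let a record be a vector of $n$ ratings, with $?$ for a missing one.

**Definition 3.** An *elementwise mechanism* with parameter $\epsilon_1$ replaces each entry $a$ independently by a draw from a law $W_a$, where $W_a\le e^{\epsilon_1}W_{a'}$ for all $a,a'$. We put $D(a)=\mathrm{KL}(W_a\,\|\,W_?)$.

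Both mechanisms of [1] are of this kind. *Randomized response* acts on $\{?,1,\dots,d\}$. It keeps the entry with probability $e^{\epsilon_1}/(e^{\epsilon_1}+d)$ and otherwise picks another symbol uniformly. For every rating $a$,
$$D(a)=D_{\rm RR}:=\epsilon_1\frac{e^{\epsilon_1}-1}{e^{\epsilon_1}+d}.$$

The *modified Laplace mechanism* acts on $[-1,1]\cup\{?\}$. Let $\pi=e^{\epsilon_1/2}/(e^{\epsilon_1/2}+1)$, and let $\xi$ be Laplace noise of scale $2/\epsilon_1$. A rating $a$ becomes $a+\xi$ with probability $\pi$, and $?$ otherwise. A missing entry stays missing with probability $\pi$, and becomes $\xi$ otherwise. Here
$$D(a)=(2\pi-1)\frac{\epsilon_1}{2}+\pi\Big(\frac{\epsilon_1|a|}2-1+e^{-\epsilon_1|a|/2}\Big).$$

## 3 Privacy

### 3.1 Additive scores

An additive score is a statistic $\sum_j f(Y_j)$. The following condition says that exchanging one report moves every such score by a small fraction of its standard deviation.

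**Definition 4.** Let $G$ be a set of users. For $j\in G$, let $R_j$ be a probability measure and $c_j\in(0,1]$ a number with $P_j\ge c_jR_j$. Put
$$\mathcal E(f)=\sum_{j\in G}c_j\operatorname{Var}_{R_j}(f),\qquad N=\max\Big\{1,\sum_{j\in G}c_j\Big\}.$$
Let $\kappa>0$, and let $\mathcal R$ be a family of probability measures containing every $R_j$. We call $G$ a *$\kappa$-crowd of weight $N$ hiding $\mathcal R$* if, for all $R,R'\in\mathcal R$ (possibly equal) and all bounded $f$,
$$\iint (f(y)-f(y'))^2\,R(dy)\,R'(dy')\le\kappa\,\mathcal E(f).\tag{1}$$

Condition (1) involves only second moments of functions of one row. It nevertheless controls every function of the whole release.

**Theorem 1.** *Let $G$ be a $\kappa$-crowd of weight $N$ hiding $\mathcal R$. Let $0<\delta\le1/3$, and suppose that $\kappa\ln(N/\delta)\le1/3600$. If $P\ge(1-\eta)R$ and $P'\ge(1-\eta')R'$ are probability measures, with $R,R'\in\mathcal R$, then $S_G[P]$ and $S_G[P']$ are*
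$$\big(30\sqrt{\kappa\ln(1/\delta)},\ \delta+2\eta+2\eta'\big)\text{-close.}$$

The same method determines the advantage of the best attack. For arbitrary laws $P,P'$, put
$$\sigma=\sup\Big\{P(f)-P'(f):\ |f|\le1,\ \sum_{j\in G}\operatorname{Var}_{P_j}(f)\le1\Big\}.$$

**Theorem 2.** *We always have $\mathrm{TV}(S_G[P],S_G[P'])\ge\sigma/5$, and tests based on one additive score suffice for this bound. If $G$ is a $\kappa$-crowd with $R_j=P_j$, $c_j=1$ and $\kappa\ln(3|G|)\le1/64$, then*
$$\sigma/5\le\mathrm{TV}(S_G[P],S_G[P'])\le19\,\sigma .$$

The condition on $\kappa$ has the right order. For each $t=1,\dots,16^K$, take $K$ users whose reports are uniform on $\{0,t\}$. Then $\mathcal E(f)=\frac K4\sum_t(f(t)-f(0))^2$, and (1) holds with $\kappa=8/K$, so $\kappa\ln|G|$ is bounded. Let $P$ be uniform on the nonzero symbols and let $P'$ be the point mass at $0$. Cauchy–Schwarz gives $\sigma\le2\cdot4^{-K}$. But the event that some nonzero symbol appears $K+1$ times gives $\mathrm{TV}\ge2^{-K}$.

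### 3.2 Linkage

**Definition 5.** Put $\Lambda=\sum_jP_j$ and $p_j=dP_j/d\Lambda$. The *linkage attack* looks at one row $y$ and names user $j$ with probability $p_j(y)$. It succeeds on user $i$ with probability $\alpha_i=P_i(p_i)$. The *linkage rate* is $\alpha=\frac1m\sum_i\alpha_i$.

Whoever holds the records can estimate $\alpha$ by simulation. Naming the most likely user instead gives a success rate between $\alpha$ and $\sqrt\alpha$.

**Theorem 3.** *Let the mechanism and the dataset be arbitrary.*

*(a) Let $0<\eta<1$, $0<\delta\le1/3$ and $\kappa=2^{16}\alpha\,\eta^{-3}(\log_2m)^2$. Suppose that $\kappa\ln(m/\delta)\le1/3600$. Then there are disjoint groups $G$ of users, each of size at least $\eta/(64\alpha)$, disjoint regions $A_G\subset\mathfrak S$, and numbers $\eta_i\in[0,1]$ with $\frac1m\sum_i\eta_i\le\eta$, such that:*

- *$P_i(A_G)\ge1-\eta_i$ if $i\in G$, and $\eta_i=1$ if $i$ belongs to no group;*
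- *for any $i,i'$ in the same group, $S_{-i}$ and $S_{-i'}$ are $\big(30\sqrt{\kappa\ln(1/\delta)},\ \delta+2\eta_i+2\eta_{i'}\big)$-close.*

*(b) Conversely, for every user $i$ and every nonempty set $G$ of other users,*
$$\frac1{|G|}\sum_{i'\in G}\mathrm{TV}(S_{-i},S_{-i'})\ge\frac15\Big(\alpha_i-\frac1{|G|}\Big).$$

If $\alpha\ln^3m\to0$, take $\delta=1/m$ and $\eta=(\alpha\ln^3m)^{1/4}$. The group sizes then tend to infinity, and both privacy parameters tend to zero outside a vanishing fraction of the users. By (b), such a conclusion is possible only if $\alpha\to0$. We do not know whether the logarithmic gap between the two directions is necessary.

The groups themselves are necessary. If half of the users always report $0$ and the others always report $1$, then $\alpha=2/m$, and yet a count reveals the group of the missing user.

### 3.3 Threshold for ratings

Let $\Theta$ be any complete $m\times n$ matrix of ratings. It may be a low-rank matrix with noise, as in [1], but we do not need this. The dataset $X$ keeps each entry of $\Theta$ independently with probability $q$ and has $?$ elsewhere. The attacker knows $X$, so $P_i$, $\alpha_i$ and $S_{-i}$ are conditional on $X$. For an elementwise mechanism, put
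$$J_i=q\sum_{l=1}^nD(\Theta_{il}).$$

**Theorem 4.** *Fix $\gamma\in(0,1)$ and $\bar\epsilon>0$. Let $m\to\infty$ and $q\to0$, and let $n$, $\Theta$ and the elementwise mechanism vary arbitrarily with $m$, subject to $\epsilon_1\le\bar\epsilon$. There is $c=c(\gamma,\bar\epsilon)>0$ such that the following hold for large $m$.*

*(a) Suppose that $J_i\le(1-\gamma)\ln m$ for all $i$. With probability at least $1-m^{-c}$ over $X$, there is a set of at least $(1-m^{-c})m$ users, any two of whom satisfy $\mathrm{TV}(S_{-i},S_{-i'})\le m^{-c}$.*

*(b) If user $i$ has $J_i\ge(1+\gamma)\ln m$, then $\mathbb E\,\alpha_i\ge1-m^{-c}$, and $\mathbb E\,\mathrm{TV}(S_{-i},S_{-i'})\ge1-m^{-c}$ for every $i'\ne i$.*

For randomized response, $J_i=kD_{\rm RR}$ with $k=nq$. This is the threshold stated in the introduction, and the number of items does not appear in it.

The theorem also limits the utility of a safe release. Consider randomized response with $q\ln m\to0$. If $kD_{\rm RR}\ge2\ln m$, almost every user is re-identified. Otherwise, Lemma 2(ii) below shows that the law of $Y_i$, averaged over the choice of rated items, is within $o(1)$ of a law that does not depend on $\Theta$. No analyst without access to $X$ can then tell two values of the $i$-th row of $\Theta$ apart. A safe release of such sparse data may describe the population, but it cannot describe individual tastes.

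### 3.4 Worst case

The release is $(\epsilon,\delta)$-DP if changing one record of any dataset gives $(\epsilon,\delta)$-close laws. Cheu et al. [4] showed that this forces the mechanism to be $(\epsilon+\ln m,\delta)$-private. Part (a) below is a near converse for every mechanism.

**Theorem 5.** *(a) There is a universal constant $C$ with the following property. If $\mathcal M$ is $(\epsilon_0,\delta_0)$-private, $0<\delta\le1/3$ and $m\ge Ce^{\epsilon_0}\ln(1/\delta)$, then the release is*
$$\Big(240\sqrt{\frac{e^{\epsilon_0}\ln(1/\delta)}{m-1}},\ \delta+16\delta_0\Big)\text{-DP.}$$

*(b) Fix $\gamma\in(0,1)$ and $\bar\epsilon>0$. Consider randomized response with $\epsilon_1\le\bar\epsilon$, on records with at most $k\le n/2$ ratings. If $2kD_{\rm RR}\le(1-\gamma)\ln m$, the release is $(m^{-c},m^{-c})$-DP for some $c=c(\gamma,\bar\epsilon)>0$ and large $m$. If $2kD_{\rm RR}\ge(1+\gamma)\ln m$, there are neighboring datasets whose releases are at total variation distance $1-o(1)$.*

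At the same noise level, the worst dataset thus needs roughly the square of the number of users that a typical one needs.

## 4 Proof

### 4.1 Proof of Theorem 1

Put $Q=\sum_jc_jR_j/\sum_jc_j$. By averaging, (1) also holds with $R'=Q$. Minkowski's inequality in $L^2(R\otimes Q)$ then gives
$$\Big|\sqrt{R(f^2)}-\sqrt{Q(f^2)}\Big|\le\sqrt{\kappa\,\mathcal E(f)}\qquad(R\in\mathcal R).\tag{2}$$

The key lemma turns an arbitrary attack into a score of small variance.

**Lemma 1.** *Let $\lambda\ge1$, and suppose that $\kappa\max\{\lambda,\ln N\}\le1/64$. Let $F$ be a symmetric function of $|G|+1$ reports with values in $[e^{-\lambda},1]$, and put $g(y)=\mathbb E\,F((Y_j)_{j\in G},y)$. Then*
$$\mathcal E(\sqrt g)\le33\,\lambda\,Q(g).$$

*Proof.* For $T\subset G$, let $u_T(y)$ be the integral of $F((Y_j)_{j\in G},y)$ over the reports of the users outside $T$. It is a function of $y$ that depends on $(Y_j)_{j\in T}$. Put $h_T=\sqrt{u_T}$. For $j\in G\setminus T$, put $\Delta_j=h_{T\cup j}-h_T$. We write $\mathbb E_j$ for the expectation over $Y_j$, and
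$$\mathcal E_j(f)=c_j\operatorname{Var}_{R_j}(f)=\frac{c_j}2\iint(f(y)-f(y'))^2R_j(dy)R_j(dy').$$
In the first three steps, $T$ and $(Y_j)_{j\in T}$ are fixed.

**i) Exchanging two reports.** Let $\Delta_j(y',y)$ be the value of $\Delta_j(y)$ when $Y_j=y'$. Since $F$ is symmetric, $h_{T\cup j}(y)$ is symmetric in the pair $(Y_j,y)$. Therefore
$$h_T(y)-h_T(y')=\Delta_j(y,y')-\Delta_j(y',y).$$
Square, integrate, and use $c_jR_j\le P_j$ in the first argument of $\Delta_j$. This gives
$$\mathcal E_j(h_T)\le2\,\mathbb E_jR_j(\Delta_j^2).$$
Since $\mathcal E_j(\Delta_j)\le R_j(\Delta_j^2)$, we also have
$$\mathbb E_j\mathcal E_j(h_{T\cup j})\le2\mathcal E_j(h_T)+2\mathbb E_j\mathcal E_j(\Delta_j)\le6\,\mathbb E_jR_j(\Delta_j^2).$$
Hence, for $0\le s\le1/2$,
$$(1-s)\,\mathcal E_j(h_T)+s\,\mathbb E_j\mathcal E_j(h_{T\cup j})\le4\,\mathbb E_jR_j(\Delta_j^2).\tag{3}$$

**ii) The total size of the increments.** Fix $y$. Let $\nu$ be the probability measure with density $F/u_T(y)$ with respect to $\bigotimes_{j\notin T}P_j$. This density is at most $e^\lambda$, so the relative entropy of $\nu$ is at most $\lambda$. The $j$-th marginal of $\nu$ has density $u_{T\cup j}(y)/u_T(y)$.

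Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Each of these is at least the corresponding squared Hellinger distance. Thus
$$\sum_{j\notin T}\mathbb E_j\Big(\frac{h_{T\cup j}(y)}{h_T(y)}-1\Big)^2\le\lambda.\tag{4}$$
In particular, $\sum_{j\notin T}\mathbb E_jQ(\Delta_j^2)\le\lambda\,Q(u_T)$.

**iii) The variance of the increments.** Take two points $y,y'$, ordered so that $a=h_T(y)\le b=h_T(y')$. Put $A=h_{T\cup j}(y)$ and $B=h_{T\cup j}(y')$. Then $\mathbb E_jA^2=a^2$ and $\mathbb E_jB^2=b^2$. We have the identities
$$\Delta_j(y)-\Delta_j(y')=a\Big(\frac Aa-\frac Bb\Big)+(a-b)\Big(\frac Bb-1\Big),$$
$$ab\;\mathbb E_j\Big(\frac Aa-\frac Bb\Big)^2=\mathbb E_j(A-B)^2-(a-b)^2 .$$
As $a^2\le ab$, they give
$$\mathbb E_j(\Delta_j(y)-\Delta_j(y'))^2\le2\big[\mathbb E_j(A-B)^2-(a-b)^2\big]+2(a-b)^2\,\mathbb E_j\Big(\frac Bb-1\Big)^2.$$

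Put $\Gamma_T=\sum_{j\notin T}[\mathbb E_j\mathcal E(h_{T\cup j})-\mathcal E(h_T)]$. Sum the last inequality over $j\notin T$, apply (4), and integrate against $\frac12\sum_ic_iR_i\otimes R_i$. We get
$$\sum_{j\notin T}\mathbb E_j\mathcal E(\Delta_j)\le2\Gamma_T+2\lambda\,\mathcal E(h_T).$$
By (2), $R_j(f^2)\le2Q(f^2)+2\kappa\mathcal E(f)$. Together with step ii), this yields
$$\sum_{j\notin T}\mathbb E_jR_j(\Delta_j^2)\le2\lambda\,Q(u_T)+4\kappa\,\Gamma_T+4\kappa\lambda\,\mathcal E(h_T).\tag{5}$$

**iv) A differential inequality.** Let $T$ contain each user of $G$ independently with probability $s$, and put $\Phi(s)=\mathbb E\,\mathcal E(h_T)$. The expectation is over $T$ and the reports, and $\Phi$ is a polynomial. Conditioning on $T\setminus j$ for each $j$ gives
$$\Phi(s)=\frac1{1-s}\,\mathbb E\sum_{j\notin T}\big[(1-s)\mathcal E_j(h_T)+s\,\mathbb E_j\mathcal E_j(h_{T\cup j})\big],\qquad \Phi'(s)=\frac{\mathbb E\,\Gamma_T}{1-s}.$$
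The second identity is the Margulis–Russo formula. Since $\mathbb E\,Q(u_T)=Q(g)$, inequalities (3) and (5) give, for $s\le1/2$,
$$\Phi\le16\lambda\,Q(g)+16\kappa\,\Phi'+32\kappa\lambda\,\Phi .$$
As $32\kappa\lambda\le1/2$, it follows that $\Phi-32\lambda Q(g)\le32\kappa\,\Phi'$. So $e^{-s/(32\kappa)}\big(\Phi(s)-32\lambda Q(g)\big)$ is nondecreasing on $[0,1/2]$.

Finally, $\Phi(1/2)\le\mathbb E\sum_jc_jR_j(u_T)\le N\,Q(g)$. Therefore
$$\mathcal E(\sqrt g)=\Phi(0)\le\big(32\lambda+Ne^{-1/(64\kappa)}\big)Q(g)\le33\lambda\,Q(g).\qquad\square$$

*Proof of the theorem.* Let $\mathcal A$ be an event of the release. Apply Lemma 1 to $F=\delta+(1-\delta)1_{\mathcal A}$ with $\lambda=\ln(1/\delta)$. Put $t=\sqrt{33\kappa\lambda}\le1/10$ and $\epsilon=30\sqrt{\kappa\lambda}\le1/2$.

By (2) with $f=\sqrt g$, both $R(g)$ and $R'(g)$ lie between $(1-t)^2Q(g)$ and $(1+t)^2Q(g)$. Hence $R(g)\le e^{5t}R'(g)\le e^\epsilon R'(g)$. Since $R(g)=\delta+(1-\delta)\,S_G[R]\,(\mathcal A)$, we get
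$$S_G[R]\,(\mathcal A)\le e^\epsilon S_G[R']\,(\mathcal A)+\frac{e^\epsilon-1}{1-\delta}\,\delta\le e^\epsilon S_G[R']\,(\mathcal A)+\delta .$$
Replacing $R,R'$ by $P,P'$ changes the two probabilities by at most $\eta$ and $\eta'$, and $e^\epsilon\le2$. The other direction is symmetric. $\square$

### 4.2 Proof of Theorem 2

For the upper bound, apply Lemma 1 to $F=\frac13+\frac231_{\mathcal A}$ with $\lambda=\ln3$. Since $g\le1$,
$$\mathcal E(g)\le4\,\mathcal E(\sqrt g)\le132\ln3<12.1^2.$$
So $g/12.1$ is admissible in the definition of $\sigma$. The two probabilities of $\mathcal A$ therefore differ by $\frac32|P(g)-P'(g)|\le19\sigma$.

For the lower bound, let $f$ be admissible and put $\varphi=\arcsin(f/2)$. The map $x\mapsto\arcsin(x/2)$ is $3^{-1/2}$-Lipschitz on $[-1,1]$, so $\sum_j\operatorname{Var}_{P_j}(\varphi)\le1/3$. Also $|P_j(e^{\mathrm i\varphi})|\ge1-\frac12\operatorname{Var}_{P_j}(\varphi)$. Hence $\prod_j|P_j(e^{\mathrm i\varphi})|\ge5/6$.

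Let $Z$ be the sum of $\varphi$ over the released rows. The expectations of $e^{\mathrm iZ}$ under the two laws differ in modulus by at least
$$\tfrac56\,|P(\sin\varphi)-P'(\sin\varphi)|=\tfrac5{12}\,|P(f)-P'(f)| .$$
This difference is at most twice the total variation distance between the two laws of $Z$, and $5/24>1/5$. $\square$

### 4.3 Proof of Theorem 3

**(a)** We divide the users into crowds by removing sparse cuts repeatedly, as in expander decomposition [17]. Put $\beta=4\alpha/\eta$ and $\phi=\eta/(8\log_2m)$.

We maintain measures $C_j\le P_j$ of mass $c_j$, and groups with disjoint regions. Each $C_j$ is concentrated on the region of its group. For a set $G$ of users, write
$$\Lambda_G=\sum_{j\in G}C_j,\qquad r_G=\frac{d\Lambda_G}{d\Lambda},\qquad c(G)=\sum_{j\in G}c_j.$$
At the start there is one group, its region is $\mathfrak S$, and $C_j$ is the restriction of $P_j$ to $\{p_j\le\beta\}$. We apply the following operations as long as one is possible, and discard empty groups.

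1. If a member $j$ of a group has $c_j<1/4$, remove her and set $C_j=0$.
2. If the set $\{0<r_G<1/4\}$ has positive $\Lambda$-measure for a group $G$, delete this set from every $C_j$ with $j\in G$.
3. If a group has a partition $G=G_1\cup G_2$ with
$$\int\frac{r_{G_1}r_{G_2}}{r_G}\,d\Lambda<\phi\min\{c(G_1),c(G_2)\}\qquad(0/0=0),$$
split it. Give $G_1$ the part of the region where $r_{G_1}\ge r_{G_2}$, and give $G_2$ the rest. Restrict each $C_j$ to its new region.

Operations 1 and 3 occur at most $m$ times each. Operation 2 cannot be repeated on a group that has not otherwise changed. So the process stops.

**i) The lost mass.** Put $\eta_j=1-c_j$ at the end, and $L=\sum_j\eta_j$. By Markov's inequality, the initial restriction loses at most $m\alpha/\beta$.

A split loses $\int\min\{r_{G_1},r_{G_2}\}\,d\Lambda\le2\phi\min\{|G_1|,|G_2|\}$. A user is in the smaller part at most $\log_2m$ times, so all splits together lose at most $2\phi m\log_2m$.

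Operation 1 takes less than $1/4$ from a user whose final loss is $1$, so it accounts for at most $L/4$. After operation 2, no mass of any user remains on the deleted set, because the regions are disjoint. The operation itself took at most a quarter of the original mass of that set. So it also accounts for at most $L/4$. Altogether,
$$L\le2\big(m\alpha/\beta+2\phi m\log_2m\big)=\eta m .$$
The statements about the $\eta_i$ and the regions follow.

**ii) Each final group is a crowd.** Put $R_j=C_j/c_j$. Since operations 1 and 2 do not apply and $C_j\le\beta\Lambda$,
$$R_j\le16\beta\,\Lambda_G\qquad(j\in G).\tag{6}$$
Comparing total masses gives $|G|\ge1/(16\beta)=\eta/(64\alpha)$.

The matrix $w_{ij}=\int\frac{dC_i}{d\Lambda_G}\,dC_j$ is symmetric and nonnegative, with row sums $c_i$. Since operation 3 does not apply, every cut has weight at least $\phi\min\{c(G_1),c(G_2)\}$. By Cheeger's inequality [18], the second eigenvalue of the Markov matrix $(w_{ij}/c_i)$ is then at most $1-\phi^2/2$.

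This Markov matrix equals $UU^*$, where $U:L^2(\Lambda_G)\to\ell^2(c)$ is given by $(Uf)_j=R_j(f)$. Both $U$ and $U^*$ map the constant $1$ to the constant $1$. Hence, if $\Lambda_G(f)=0$,
$$\mathcal E(f)=\Lambda_G(f^2)-\|Uf\|^2\ge\tfrac12\phi^2\Lambda_G(f^2).$$
For $R,R'$ among the $R_j$, inequality (6) bounds the left side of (1) by $64\beta\Lambda_G(f^2)$. Both sides of (1) are unchanged when a constant is added to $f$. So (1) holds with the constant $128\beta/\phi^2=\kappa/2$.

**iii) Leaving out two users.** Taking $R=R'=R_j$ in step ii) gives $c_j\operatorname{Var}_{R_j}(f)\le\frac\kappa4\mathcal E(f)$. Removing $i$ and $i'$ from $G$ therefore keeps at least half of $\mathcal E(f)$. So $G\setminus\{i,i'\}$ is a $\kappa$-crowd of weight at most $m$ hiding $\{R_j:j\in G\}$. Apply Theorem 1 to $P_i\ge(1-\eta_i)R_i$ and $P_{i'}\ge(1-\eta_{i'})R_{i'}$, and then add the reports of the users outside $G$.

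**(b)** The score $f=p_i$ satisfies $0\le f\le1$ and $\sum_j\operatorname{Var}_{P_j}(f)\le\Lambda(p_i^2)=\alpha_i\le1$. The lower bound of Theorem 2 gives $\mathrm{TV}(S_{-i},S_{-i'})\ge\frac15(\alpha_i-P_{i'}(p_i))$. Average over $i'\in G$, and use $\sum_{i'}P_{i'}(p_i)\le\Lambda(p_i)=1$. $\square$

### 4.4 Proof of Theorem 4

Let $Q_0=W_?^{\otimes n}$ be the law of the report of an empty record. Put $\bar P_i=\mathbb E\,P_i$, where the expectation is over $X$, and $\ell_i=\ln(dP_i/dQ_0)$.

**Lemma 2.** *Let $K=2e^{5\bar\epsilon}$.*

*(i) For $|s|\le1$, we have $\mathbb E\,e^{s\ell_i(Y_i)}\le\exp((s+Ks^2)J_i)$, the expectation being over $X$ and $Y_i$.*

*(ii) Both $\int(d\bar P_i/dQ_0)^2dQ_0$ and $\int(dQ_0/d\bar P_i)^2d\bar P_i$ are at most $e^{KqJ_i}$.*

*(iii) For every fixed set $A$, we have $\mathbb E[P_i(A)(1-P_i(A))]\ge e^{-\bar\epsilon}\bar P_i(A)(1-\bar P_i(A))$.*

*Proof.* Consider one item with rating $a$, and put $\ell=\ln(dW_a/dW_?)$. Then $|\ell|\le\bar\epsilon$ and
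$$D(a)=W_a(\ell-1+e^{-\ell})\ge\tfrac12e^{-\bar\epsilon}\,W_a(\ell^2).$$
Taylor's formula now gives
$$W_a(e^{s\ell})\le1+(s+Ks^2)D(a).\tag{7}$$
The item contributes the factor $1-q+qW_a(e^{s\ell})$ to the expectation in (i), which proves (i).

Next, $\chi^2(W_a\|W_?)=W_?((e^\ell-1)^2)\le e^{3\bar\epsilon}W_a(\ell^2)\le2e^{4\bar\epsilon}D(a)$. The averaged law $\bar W=(1-q)W_?+qW_a$ satisfies $\chi^2(\bar W\|W_?)=q^2\chi^2(W_a\|W_?)$ and $\chi^2(W_?\|\bar W)\le e^{\bar\epsilon}\chi^2(\bar W\|W_?)$. Since $1+\chi^2$ is multiplicative over items, (ii) follows.

Finally, $W_a$ and $W_?$ are both at least $e^{-\bar\epsilon}\bar W$. So for one item, the conditional variance of any function of the output, given the input, is at least $e^{-\bar\epsilon}$ times its variance. Thus the squared maximal correlation of input and output is at most $1-e^{-\bar\epsilon}$. For independent pairs, the maximal correlation of the two vectors is the largest maximal correlation of one pair [19]. Applying this to $1_A$ gives (iii). $\square$

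Chernoff's bound with (i), at $s=\gamma/(4K)$ and at $s=-\gamma/(16K)$, gives
$$\Pr\big(\ell_i(Y_i)>(1-\tfrac\gamma2)\ln m\big)\le m^{-\gamma^2/(16K)}\quad\text{if }J_i\le(1-\gamma)\ln m,\tag{8}$$
$$\Pr\big(\ell_i(Y_i)\le(1-\tfrac\gamma8)J_i\big)\le e^{-\gamma^2J_i/(256K)}.\tag{9}$$

**(a)** We show that the linkage rate is small, and then that one group of Theorem 3 contains almost everybody.

**i) The linkage rate.** On the set $B_i=\{\ell_i\le(1-\gamma/2)\ln m\}$ we have $P_i\le m^{1-\gamma/2}Q_0$. Since $\sum_ip_i=1$,
$$\alpha\le m^{-\gamma/2}+\frac1m\sum_iP_i(B_i^c).$$
By (8), there is $b=b(\gamma,\bar\epsilon)\in(0,1/10)$ such that $\mathbb E\alpha\le m^{-10b}$ for large $m$.

**ii) Uniform convergence.** Let $\psi(t)=t$ or $\psi(t)=t(1-t)$. Both are 1-Lipschitz on $[0,1]$ and vanish at $0$. The random measures $P_j$ are independent. Let $\zeta_j$ be independent uniform signs. The symmetrization and contraction inequalities [20, Lemma 6.3 and Theorem 4.12], each of which costs a factor 2, give
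$$\mathbb E\sup_A\Big|\frac1m\sum_j\big[\psi(P_j(A))-\mathbb E\psi(P_j(A))\big]\Big|\le\frac4m\,\mathbb E\sup_A\Big|\sum_j\zeta_jP_j(A)\Big|.$$
The right side is at most
$$\frac4m\,\mathbb E\int\Big|\sum_j\zeta_jp_j\Big|\,d\Lambda\le\frac4m\,\mathbb E\int\Big(\sum_jp_j^2\Big)^{1/2}d\Lambda\le4\,\mathbb E\sqrt\alpha\le4m^{-5b}.$$

Put $\eta=m^{-2b}$. With probability $1-O(m^{-b})$, we have $\alpha\le m^{-9b}$ and both suprema are at most $\eta$. Fix such an $X$, and apply Theorem 3(a) with this $\eta$ and $\delta=1/m$. Then $\kappa\le m^{-3b+o(1)}$, so two users of the same group satisfy
$$\mathrm{TV}(S_{-i},S_{-i'})\le m^{-b}+2\eta_i+2\eta_{i'}.\tag{10}$$

**iii) One large group.** Let $V$ be any union of groups, and let $A$ be the union of their regions. Then $|P_j(A)-1_{j\in V}|\le\eta_j$ for every user $j$. By step ii) and Lemma 2(iii),
$$\frac1m\sum_j\bar P_j(A)\bar P_j(A^c)\le2e^{\bar\epsilon}\eta,\qquad\Big|\frac1m\sum_j\bar P_j(A)-\frac{|V|}m\Big|\le2\eta.\tag{11}$$

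Since $q\to0$, Lemma 2(ii) and Cauchy–Schwarz give, uniformly over users $j$ and sets $B$,
$$Q_0(B)^2\le m^{o(1)}\bar P_j(B),\qquad\bar P_j(B)^2\le m^{o(1)}Q_0(B).$$
The first of these and (11) show that one of $A,A^c$ has $Q_0$-measure at most $m^{-b+o(1)}$. The second shows that the same set has $\bar P_j$-measure at most $m^{-b/2+o(1)}$ for every $j$. By (11) again, $|V|/m$ is within $m^{-b/3}$ of $0$ or of $1$.

Now add the groups to $V$ one at a time. The ratio $|V|/m$ goes from $0$ to at least $1-\eta$, so some group has at least $(1-2m^{-b/3})m$ members. Remove from it the users with $\eta_i>m^{-b}$, of whom there are at most $m^{1-b}$. Then (10) proves (a) with $c=b/4$.

**(b)** Put $\bar P=\frac1m\sum_j\bar P_j$ and $B=\{dP_i/d\bar P\ge m^{1+\gamma/4}\}$. The set $B$ is independent of the other records, so
$$\mathbb E\sum_{j\ne i}P_j(B)\le m\,\mathbb E\,\bar P(B)\le m^{-\gamma/4}.$$
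To bound $P_i(B)$, write
$$\ln\frac{dP_i}{d\bar P}=\ell_i-\ln\frac{d\bar P_i}{dQ_0}-\ln\frac{d\bar P}{d\bar P_i}.$$
The unconditional law of $Y_i$ is $\bar P_i$. By Markov's inequality and Lemma 2(ii), each of the last two logarithms exceeds $\gamma J_i/8$ at $Y_i$ with probability at most $e^{-(\gamma/8-Kq)J_i}$. Combine this with (9) and with $(1-3\gamma/8)(1+\gamma)\ge1+\gamma/4$. We obtain $\mathbb E\,P_i(B^c)\le m^{-c'}$ for some $c'=c'(\gamma,\bar\epsilon)>0$.

It remains to note that $1-\alpha_i=\int p_i(1-p_i)\,d\Lambda$ and $1-\mathrm{TV}(S_{-i},S_{-i'})$ are both at most $P_i(B^c)+\sum_{j\ne i}P_j(B)$. For the first, split the integral over $B$ and $B^c$. For the second, use the event that some row lies in $B$. $\square$

### 4.5 Proof of Theorem 5

**(a)** We may assume $\delta_0\le1/16$. Let $P,P'$ be the two laws of the report that changes, and let $G$ be the set of the other $m-1$ users. Define functions $a_j,a'_j$ with values in $[0,1]$ by
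$$a_jP=\min\{P,e^{\epsilon_0}P_j\},\qquad a_j'P'=\min\{P',e^{\epsilon_0}P_j\}.$$
Both measures have mass at least $1-\delta_0$, because $\mathcal M$ is $(\epsilon_0,\delta_0)$-private.

Let $A$ be the set where the average of the $a_j$ is at least $3/4$, and define $A'$ in the same way from the $a_j'$. Markov's inequality gives $P(A),P'(A')\ge1-4\delta_0$. Put
$$\Pi=\tfrac12(1_AP+1_{A'}P'),\qquad C_j=\tfrac12e^{-\epsilon_0}(a_j1_AP+a'_j1_{A'}P')\le P_j .$$
The mass $c_j$ of $C_j$ lies between $(1-5\delta_0)e^{-\epsilon_0}$ and $e^{-\epsilon_0}$. Hence the laws $R_j=C_j/c_j$, $P(\cdot\mid A)$ and $P'(\cdot\mid A')$ are all at most $4\Pi$.

Expand $C_j\otimes C_j$ into four terms, and use $st\ge s+t-1$ for $s,t\in[0,1]$. This gives
$$\sum_jC_j\otimes C_j\ge\frac{m-1}2\,e^{-2\epsilon_0}\,\Pi\otimes\Pi.$$
Consequently,
$$\mathcal E(f)=\sum_j\frac1{2c_j}\iint(f(y)-f(y'))^2\,dC_j\,dC_j\ge\frac{m-1}{4e^{\epsilon_0}}\iint(f(y)-f(y'))^2\,d\Pi\,d\Pi .$$
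So $G$ is a $\kappa$-crowd hiding all these laws, with $\kappa=64e^{\epsilon_0}/(m-1)$. For large $C$, its weight is at most $64/\kappa$ and $\kappa\ln(64/(\kappa\delta))\le1/3600$. Theorem 1 with $\eta=\eta'=4\delta_0$ proves (a).

**(b)** Under randomized response, any two distinct symbols have divergence $D_{\rm RR}$, and (7) holds for every such pair. So if two records differ in $t\le2k$ items, the log-likelihood ratio of their reports obeys (8) and (9), with $tD_{\rm RR}$ in place of $J_i$.

In the first case, (8) shows that the mechanism is $\big((1-\gamma/2)\ln m,\ m^{-\gamma^2/(16K)}\big)$-private. Apply (a) with $\delta=1/m$.

In the second case, take records $x,z$ with $k$ ratings each, on disjoint sets of items. Let $B$ be the set where the log-likelihood ratio of $x$ to $z$ exceeds $(1+\gamma/2)\ln m$. By (9), the report of $x$ lies in $B$ with probability $1-o(1)$. The report of $z$ lies in $B$ with probability at most $m^{-1-\gamma/2}$. The event that some row lies in $B$ therefore separates $(x,z,\dots,z)$ from $(z,z,\dots,z)$. $\square$
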